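# Meeting times of coupled Hamiltonian Monte Carlo without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unbiased Hamiltonian Monte Carlo estimators of Heng and Jacob rest on a theorem stating that two coupled chains meet at a time with geometric tails. We give a short, self-contained proof of this theorem that involves no Hamiltonian dynamics. It consists of a one-step bound for the random walk component of their kernel and one Lyapunov inequality. The proof requires neither convexity of the potential nor small step sizes, and its constants are explicit. Their companion theorem on approximate meetings is not needed for this argument. We prove it separately, also without convexity.

**Keywords:** Coupling, Drift condition, Hamiltonian Monte Carlo, Meeting time, Unbiased estimation.

## 1 Introduction

### 1.1 Meeting times and unbiased estimation

Two copies of a Markov chain, coupled so that they coincide after a random time, can be combined into an unbiased estimator of a stationary expectation (Glynn and Rhee, 2014; Jacob et al., 2020). The variance and cost of the estimator are controlled through the tails of this meeting time. Heng and Jacob (2019) built such a coupling for Hamiltonian Monte Carlo (Duane et al., 1987) by mixing Hamiltonian moves, driven by common random numbers, with maximally coupled random walk moves. Their main result, Theorem 2, gives geometric tails for the meeting time. Their Theorem 1 does the same for the time at which the Hamiltonian moves alone bring the chains within a given distance.

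The original proof has five stages:

1. The exact Hamiltonian flow contracts where the potential is strongly convex.
2. Error bounds for the leap-frog integrator transfer this contraction to the algorithm.
3. An energy argument allows the contraction to be repeated until the chains are close.
4. A random walk move with small variance then merges them with high probability.
5. A supermartingale that counts visits to the region of convexity, going back to Douc et al. (2004), gives the tail bound.

Xu et al. (2021) follow the same route for multinomial Hamiltonian Monte Carlo.

We observe that the chains need not be brought close. Gaussian densities are positive everywhere, so one random walk move merges the chains with probability bounded below on any bounded set. The two-line estimate (5) below therefore replaces the first four stages, and Lemma 1 replaces the fifth. **The whole proof of the main theorem consists of Lemma 1, Section 3.1 and one paragraph of Appendix B.** Section 2 and Appendix C concern only the companion theorem, where no random walk move is available. Our two theorems are numbered as in Heng and Jacob (2019).

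The tools have clear precedents. Jacob et al. (2020, Proposition 3.4 of the arXiv version) showed that a drift condition and a one-step meeting bound imply geometric tails. Criteria of this type are applied to samplers with random walk proposals by Middleton et al. (2020, Proposition 2) and Atchadé and Jacob (2024, Section 1.3). Our proof of Lemma 1 is the weighted distance argument of Hairer and Mattingly (2011), written for a stopped chain. For the companion theorem, we use the noise to carry both chains to a place where their distance decreases. This idea comes from work on synchronization by noise, in particular the treatment of gradient diffusions by Flandoli et al. (2017, Theorem 3.12); see also Newman (2015). Our contribution is to show that these elementary tools give both theorems of Heng and Jacob under weaker hypotheses. None of the results just cited is assumed in the proofs.

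### 1.2 Notation

The target is a probability measure $\pi(dq)\propto\exp\{-U(q)\}\,dq$, where $U:\mathbb R^d\to[0,\infty)$ is continuously differentiable. Each chain has initial law $\pi_0$. We write $|\cdot|$ for the Euclidean norm and $\mathcal N(\cdot\,;x,\Sigma)$ for a Gaussian density.

For a Markov kernel $K$, set $K(V)(x)=\int V(y)K(x,dy)$. A coupling of $K$ is a kernel $\bar K$ on $\mathbb R^d\times\mathbb R^d$ such that $\bar K\{(x,y),\cdot\}$ has marginals $K(x,\cdot)$ and $K(y,\cdot)$. For a chain $(Z_n)_{n\ge0}$ with kernel $\bar K$ and a Borel set $D$, let $\tau_D=\inf\{n\geq0:Z_n\in D\}$. The symbols $\mathrm{pr}_z$ and $E_z$ refer to the chain started at $z$, and $E(f;A)$ is the expectation of $f$ restricted to the event $A$.

For $\delta\geq0$, let $D_\delta=\{(x,y):|x-y|\le\delta\}$. A random time $\tau$ has geometric tails if $\mathrm{pr}(\tau>n)\le C_0\kappa_0^n$ for some $C_0<\infty$, some $\kappa_0\in(0,1)$ and all integers $n\ge0$.

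### 1.3 Geometric tails from a drift condition

The following condition concerns a kernel $K$ and a bounded set $S\subset\mathbb R^d$.

**Assumption 1** (Drift towards $S$). *There are a measurable $V:\mathbb R^d\to[1,\infty)$ and constants $\lambda\in(0,1)$, $b\ge0$ and $\ell_1>1$ such that $\pi_0(V)<\infty$ and*
$$
K(V)\le\lambda V+b,\qquad \{V\le\ell_1\}\subseteq S,\qquad \theta=\lambda+\frac{2b}{1+\ell_1}<1 .
$$

The requirement $b\geq0$ is no restriction, since the first inequality forces $b\ge(1-\lambda)\inf V$.

**Lemma 1.** *Let $K$ satisfy Assumption 1, let $(Z_n)_{n\geq0}$ evolve under a coupling $\bar K$ of $K$, and put $W(x,y)=V(x)+V(y)$. Suppose that $\mathrm{pr}_z(\tau_D\le m)\ge\omega$ for all $z\in S\times S$, where $m\ge1$ is an integer and $\omega\in(0,1]$. Then, for all $n\ge0$,*
$$
\mathrm{pr}(\tau_D>n)\le E\{W(Z_0)\}\,\kappa^{\lfloor n/m\rfloor},\qquad \kappa=1-(1-\theta)\omega/2 .
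$$

The proof, in Appendix A, adds a constant to $W$ and discards the chain when it enters $D$. The resulting function contracts in expectation from every state: through the drift where $W$ is large, and through the chance of entering $D$ where $W$ is small.

## 2 Coupled Hamiltonian Monte Carlo

### 2.1 Leap-frog proposals

The results of this section require one more condition.

**Assumption 2** (Lipschitz gradient). *The map $\nabla U$ is $\beta$-Lipschitz on $\mathbb R^d$ for some $\beta>0$.*

Fix a step size $\varepsilon>0$ and a number of steps $L\geq1$, and write $t=\varepsilon L$. Starting from $(q_0,p_0)=(q,p)$, the leap-frog recursion is
$$
q_{k+1}=q_k+\varepsilon p_k-\frac{\varepsilon^2}{2}\nabla U(q_k),\qquad
p_{k+1}=p_k-\frac\varepsilon2\{\nabla U(q_k)+\nabla U(q_{k+1})\}.
$$
We denote the proposed position by $F(q,p)=q_L$. By induction,
$$
q_k=q+k\varepsilon p-\varepsilon^2\Big\{\frac k2\nabla U(q_0)+\sum_{j=1}^{k-1}(k-j)\nabla U(q_j)\Big\}, \tag{1}
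$$
and the weights in braces sum to $k^2/2$.

Suppose that Assumption 2 holds and $\beta t^2\le1$. By (1), the quantity $\rho=\max_{k\le L}|q_k-q|$ satisfies $\rho\le t|p|+t^2\{|\nabla U(q)|+\beta\rho\}/2$, and hence $\rho\le2t|p|+t^2|\nabla U(q)|$. Replacing each $\nabla U(q_j)$ in (1) by $\nabla U(q)$ changes $q_L$ by at most $\beta t^2\rho/2$. Therefore
$$
\Big|F(q,p)-q-tp+\frac{t^2}2\nabla U(q)\Big|\le\beta t^3|p|+\frac{\beta t^4}{2}|\nabla U(q)| . \tag{2}
$$
This is the only estimate on the integrator that we use.

### 2.2 Relaxed meetings

From a position $q$, the Hamiltonian Monte Carlo kernel $K_{\varepsilon,L}$ draws $p\sim\mathcal N(0,I_d)$ and an independent uniform variable on $[0,1]$. It moves to $F(q,p)$ if the uniform variable is below
$$
a(q,p)=\min\big[1,\exp\{U(q)+|p|^2/2-U(q_L)-|p_L|^2/2\}\big],
$$
and otherwise stays at $q$. The function $a$ is continuous and positive.

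The coupling $\bar K_{\varepsilon,L}$ uses the same momentum and the same uniform variable for both chains. Let $(Q^1_n,Q^2_n)_{n\geq0}$ be the resulting chain, started from any coupling of $\pi_0$ with itself. Its relaxed meeting time is $\tau_\delta=\inf\{n\ge0:|Q_n^1-Q_n^2|\le\delta\}$.

**Theorem 1.** *Let Assumption 2 hold, let $\delta>0$ and let $S$ be bounded. There is $T>0$ such that $\tau_\delta$ has geometric tails whenever $\varepsilon L\le T$ and $K_{\varepsilon,L}$ satisfies Assumption 1 with the set $S$.*

This contains Theorem 1 of Heng and Jacob (2019). Their hypotheses include Assumption 2 and a compact set $S$ on which $U$ is strongly convex. For every $\varepsilon$ below some $\tilde\varepsilon$ and every $L$, they also include Assumption 1 for that set, with the stronger inequality $\lambda+2b(1-\lambda)^{-1}(1+\ell_1)^{-1}<1$. Their conclusion is that, for some $\varepsilon_0\in(0,\tilde\varepsilon)$ and $L_0\in\mathbb N$, the tails are geometric whenever $\varepsilon<\varepsilon_0$ and $\varepsilon L<\varepsilon_0L_0$. It follows on taking $\varepsilon_0=\min(T,\tilde\varepsilon/2)$ and $L_0=1$.

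The proof uses integrability of $e^{-U}$ in place of convexity. For every separation vector, there is a location where gradient descent shortens that vector. One large momentum carries the pair there, and a run of small momenta then acts as a gradient step.

## 3 Unbiased Hamiltonian Monte Carlo

### 3.1 Meeting in one random walk step

Let $Q_\sigma(x,\cdot)=\mathcal N(x,\sigma^2I_d)$, and let $K_\sigma$ be the Metropolis–Hastings kernel with this proposal. Its coupling $\bar K_\sigma$ (Johnson, 1998; Jacob et al., 2020) draws proposals $(X^*,Y^*)$ from a maximal coupling of $Q_\sigma(x,\cdot)$ and $Q_\sigma(y,\cdot)$. One independent uniform variable decides both acceptances.

The measure $A\mapsto\mathrm{pr}(X^*=Y^*\in A)$ has density
$$
u\mapsto\min\{\mathcal N(u;x,\sigma^2I_d),\ \mathcal N(u;y,\sigma^2I_d)\}. \tag{3}
$$
Indeed, it is dominated by both marginals, and maximality means that its total mass is the integral of (3).

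Let $B$ be a ball of radius $R>0$, and define
$$
\omega_B=(2\pi\sigma^2)^{-d/2}e^{-2R^2/\sigma^2}\int_Be^{-U(u)}\,du>0 . \tag{4}
$$
For $x,y,u\in B$, the density (3) is at least the factor in front of this integral. Since $U\ge0$, both chains accept a common proposal $u$ whenever the uniform variable is below $e^{-U(u)}$. Integrating over $u\in B$ gives
$$
\bar K_\sigma\{(x,y),D_0\}\ge\omega_B\qquad(x,y\in B). \tag{5}
$$

### 3.2 Exact meetings under the mixture

For $\gamma\in(0,1)$, the kernel of Heng and Jacob and its coupling are
$$
K_{\varepsilon,L,\sigma}=(1-\gamma)K_{\varepsilon,L}+\gamma K_\sigma,\qquad
\bar K_{\varepsilon,L,\sigma}=(1-\gamma)\bar K_{\varepsilon,L}+\gamma\bar K_\sigma .
$$
Draw $(X_0,Y_0)$ from a coupling of $\pi_0$ with itself, draw $X_1\sim K_{\varepsilon,L,\sigma}(X_0,\cdot)$, and let $Z_n=(X_{n+1},Y_n)$ evolve under $\bar K_{\varepsilon,L,\sigma}$. The meeting time is $\tau=\inf\{n\ge1:X_n=Y_{n-1}\}$.

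**Theorem 2.** *Fix $\varepsilon>0$, $L\in\mathbb N$, $\sigma>0$ and $\gamma\in(0,1)$. Let $V:\mathbb R^d\to[1,\infty)$ be measurable with $\pi_0(V)<\infty$, and let $\lambda\in(0,1)$, $b<\infty$ and $\mu>0$ satisfy*
$$
K_{\varepsilon,L}(V)\le\lambda V+b,\qquad Q_\sigma(V)\le\mu(V+1). \tag{6}
$$
*Put $\lambda_0=(1-\gamma)\lambda+\gamma(1+\mu)$ and $b_0=(1-\gamma)b+\gamma\mu$. Suppose that $\{V\le\ell_1\}$ lies in a ball $B$ for some $\ell_1>1$ with*
$$
\theta_0=\lambda_0+\frac{2b_0}{1+\ell_1}<1 . \tag{7}
$$
*Then, for all $n\ge0$,*
$$
\mathrm{pr}(\tau>n)\le\{(1+\lambda_0)\pi_0(V)+b_0\}\Big\{1-\frac{(1-\theta_0)\gamma\omega_B}{2}\Big\}^{n-1}. \tag{8}
$$

This contains Theorem 2 of Heng and Jacob (2019). Besides regularity of $U$ and strong convexity on a compact set $S$, they assume the following for all $\varepsilon<\tilde\varepsilon$, $L\in\mathbb N$ and $\sigma<\tilde\sigma$: the inequalities (6) hold, $\pi_0(V)<\infty$, the set $\{V\le\ell_1\}$ lies in a sublevel set of $U$ restricted to $S$, and
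$$
\lambda_0<1,\qquad \lambda_0+\frac{2b_0}{(1-\lambda_0)(1+\ell_1)}<1 .
$$
These inequalities imply (7), and $S$ lies in a ball. Their conclusion is that $\tau$ has geometric tails when $\varepsilon<\varepsilon_0$, $\varepsilon L<\varepsilon_0L_0$ and $\sigma<\sigma_0$, for suitable thresholds. By (8), this holds with any $\varepsilon_0\in(0,\tilde\varepsilon)$, any $L_0$, and $\sigma_0=\tilde\sigma$. In particular, their restriction on the trajectory length can be dropped.

The proof checks that the mixture satisfies Assumption 1 and then applies Lemma 1 with (5).

## 4 Discussion

The proof of Theorem 2 uses nothing about $K_{\varepsilon,L}$ beyond (6), and nothing about $\bar K_{\varepsilon,L}$ beyond its marginals. Under the same drift hypotheses, it applies unchanged to the momentum coupling of Bou-Rabee et al. (2020) and to the multinomial kernels of Xu et al. (2021).

The rate in (8) is very poor when $\sigma$ is small or $d$ is large. Heng and Jacob's theorems assert no particular rate, so nothing in their statements is lost. However, (8) does not explain the short meeting times in their experiments. Contraction estimates, such as those of Mangoubi and Smith (2017) and Bou-Rabee et al. (2020), remain the natural tool for that question.

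## References

Atchadé, Y. F. and Jacob, P. E. (2024). Unbiased Markov chain Monte Carlo: what, why, and how. arXiv:2406.06851.

Bou-Rabee, N., Eberle, A. and Zimmer, R. (2020). Coupling and convergence for Hamiltonian Monte Carlo. *Ann. Appl. Probab.* 30, 1209–1250.

Douc, R., Moulines, E. and Rosenthal, J. S. (2004). Quantitative bounds on convergence of time-inhomogeneous Markov chains. *Ann. Appl. Probab.* 14, 1643–1665.

Duane, S., Kennedy, A. D., Pendleton, B. J. and Roweth, D. (1987). Hybrid Monte Carlo. *Phys. Lett. B* 195, 216–222.

Flandoli, F., Gess, B. and Scheutzow, M. (2017). Synchronization by noise. *Probab. Theory Related Fields* 168, 511–556. arXiv:1411.1340.

Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A, 377–389.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Progr. Probab. 63, 109–117. Birkhäuser.

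Heng, J. and Jacob, P. E. (2019). Unbiased Hamiltonian Monte Carlo with couplings. *Biometrika* 106, 287–302. arXiv:1709.00404.

Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82, 543–600. arXiv:1708.03625.

Johnson, V. E. (1998). A coupling-regeneration scheme for diagnosing convergence in Markov chain Monte Carlo algorithms. *J. Amer. Statist. Assoc.* 93, 238–248.

Mangoubi, O. and Smith, A. (2017). Rapid mixing of Hamiltonian Monte Carlo on strongly log-concave distributions. arXiv:1708.07114.

Middleton, L., Deligiannidis, G., Doucet, A. and Jacob, P. E. (2020). Unbiased Markov chain Monte Carlo for intractable target distributions. *Electron. J. Stat.* 14, 2842–2891. arXiv:1807.08691.

Newman, J. (2015). Synchronisation in invertible random dynamical systems on the circle. arXiv:1502.07618.

Xu, K., Fjelde, T. E., Sutton, C. and Ge, H. (2021). Couplings for multinomial Hamiltonian Monte Carlo. *Proceedings of AISTATS*, PMLR 130. arXiv:2104.05134.

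## A Intermediate results

*Proof of Lemma 1.* Put $r=1+\ell_1$, $M=\max(W,r)$ and $H=W+r/\omega$. Since $\bar K$ is a coupling of $K$, we have $\bar K(W)\le\lambda W+2b$. If $\bar K^j(W)\le M$, which is true for $j=0$, then $\bar K^{j+1}(W)\le\lambda M+2b\le\theta M$. By induction $\bar K^m(W)\le\theta M$, so
$$
E_z\{H(Z_m);\tau_D>m\}\le\theta M(z)+\frac r\omega\,\mathrm{pr}_z(\tau_D>m).
$$
If $W(z)>r$, the right side is at most $\theta W(z)+r/\omega$. If $W(z)\le r$, then $z\in S\times S$ because $V\ge1$, and the right side is at most $\theta r+r/\omega-r$. In both cases it is at most $H(z)-(1-\theta)M(z)$. As $M\ge\omega H/2$, we obtain
$$
E_z\{H(Z_m);\tau_D>m\}\le\kappa H(z)
$$
for every $z$. The Markov property now gives, for $j\geq0$,
$$
\frac r\omega\,\mathrm{pr}(\tau_D>jm)\le E\{H(Z_{jm});\tau_D>jm\}\le\kappa^jE\{H(Z_0)\}.
$$
Finally $\omega H/r\le W/2+1\le W$, since $r\geq 2$ and $W\geq2$. Take $j=\lfloor n/m\rfloor$. ∎

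The next result is needed only for Theorem 1.

**Proposition 1.** *Let Assumption 2 hold, let $\delta>0$ and let $S$ be bounded. There is $T>0$ with the following property. Whenever $\varepsilon L\le T$, there are $m\in\mathbb N$ and $\omega\in(0,1]$ such that the chain with kernel $\bar K_{\varepsilon,L}$ satisfies $\mathrm{pr}_{(x,y)}(\tau_\delta\le m)\ge\omega$ for all $x,y\in S$.*

*Proof. Step 1: where to move.* Let $g(z,v)=v^\top\{\nabla U(z+v)-\nabla U(z)\}$. We claim that every $v\ne0$ admits a point $z$ with $g(z,v)>0$. We recall this fact from the work of Flandoli et al. (2017) and include a proof.

If the claim fails for $v$, then for each $z$ the function $s\mapsto U\{z+(s+1)v\}-U(z+sv)$ is non-increasing, its derivative being $g(z+sv,v)$. The sequence $\{U(z+nv)\}_{n\in\mathbb Z}$ is then concave and non-negative, hence constant. So $U$ has period $v$, which contradicts the integrability of $e^{-U}$.

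Fix $R>\max(\delta,\operatorname{diam}S)$. By continuity of $g$ and compactness, there are a finite set $A\subset\mathbb R^d$ and $c>0$ such that
$$
\max_{z\in A}g(z,v)\ge2c\qquad(\delta\le|v|\le R). \tag{9}
$$
Let $B$ be a closed ball containing $S$ and all points within distance $R+1$ of $A$.

*Step 2: a block of accepted moves.* Write $t=\varepsilon L$ and $N=\lceil1/t\rceil$. Below, $t$ is small. Both the required smallness and the constants in $O(\cdot)$ depend only on $U$ and $B$ in this step. Take $q\in B$, a vector $w$ with $|w|\le\operatorname{diam}B$, and momenta satisfying
$$
|P_0-w/t|\le t^2,\qquad |P_i|\le t^2\quad(i=1,\dots,N). \tag{10}
$$
Set $u_0=F(q,P_0)$ and $u_i=F(u_{i-1},P_i)$. By (2), $u_0=q+w+O(t^2)$. As long as $|u_{i-1}-q-w|\le1$, it also gives
$$
u_i=u_{i-1}-\frac{t^2}2\nabla U(u_{i-1})+O(t^3).
$$
These increments are $O(t^2)$ and there are $O(1/t)$ of them. By induction, for small $t$, the proviso holds throughout and $u_i=q+w+O(t)$ for all $i\le N$. Summing the increments, with $\nabla U(u_{i-1})=\nabla U(q+w)+O(t)$ and $Nt^2=t+O(t^2)$, yields
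$$
u_N=q+w-\frac t2\nabla U(q+w)+O(t^2). \tag{11}
$$

*Step 3: the block shortens the distance.* Let $x,y\in B$ be such that $v=x-y$ satisfies $\delta<|v|\le R$. Use (9) to choose $z\in A$ with $g(z,v)\geq 2c$, and set $w=z-y$. Suppose that the next $N+1$ common momenta satisfy (10) and that all proposals are accepted. By (11), the chains arrive at
$$
x'=z+v-\frac t2\nabla U(z+v)+O(t^2),\qquad y'=z-\frac t2\nabla U(z)+O(t^2).
$$
Thus $|x'-y'|^2=|v|^2-t\,g(z,v)+O(t^2)$. There is therefore $T>0$, depending only on $U$, $B$ and $c$, such that for $t\le T$,
$$
x',y'\in B,\qquad |x'-y'|^2\le|x-y|^2-ct. \tag{12}
$$

Now fix $\varepsilon$ and $L$ with $t\le T$. The conditions (10) ask $N+1$ independent Gaussian vectors to fall in balls of radius $t^2$ whose centres lie in a fixed bounded set. Their probability is thus bounded away from zero, uniformly in $x$ and $y$. All positions and momenta in the block lie in a fixed compact set, on which the acceptance probability $a$ has a positive minimum. Hence (12) occurs with probability at least some $\eta\in(0,1]$ that does not depend on $x$ and $y$.

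By (12), the argument can be repeated until the pair enters $D_\delta$. From $S\times S$, this takes at most $J=\lceil R^2/(ct)\rceil$ consecutive successful blocks. The Markov property gives the result with $m=J(N+1)$ and $\omega=\eta^J$. ∎

## B Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $T$ from Proposition 1, and for $\varepsilon L\le T$ take the corresponding $m$ and $\omega$. Lemma 1 with $D=D_\delta$ gives
$$
\mathrm{pr}(\tau_\delta>n)\le2\pi_0(V)\kappa^{\lfloor n/m\rfloor}\le2\pi_0(V)\kappa^{-1}(\kappa^{1/m})^n
$$
for all $n\geq 0$. ∎

*Proof of Theorem 2.* A Metropolis–Hastings step ends either at the proposal or at the current state, so $K_\sigma(V)\le Q_\sigma(V)+V$. By (6),
$$
K_{\varepsilon,L,\sigma}(V)\le(1-\gamma)(\lambda V+b)+\gamma\{\mu(V+1)+V\}=\lambda_0V+b_0 .
$$
Together with (7), this shows that the mixture satisfies Assumption 1 with $S=B$ and $\theta=\theta_0$. It also gives $E\{V(X_1)+V(Y_0)\}\le(1+\lambda_0)\pi_0(V)+b_0$. By (5), the chain $Z_n=(X_{n+1},Y_n)$ moves from any point of $B\times B$ into $D_0$ with probability at least $\gamma\omega_B$. Since $\tau=1+\tau_{D_0}$, Lemma 1 with $m=1$ and $\omega=\gamma\omega_B$ gives (8) for $n\ge1$. For $n=0$, the right side of (8) exceeds one. ∎

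## C Choosing the set $S$ after the tuning parameters

When Heng and Jacob (2019) check their hypotheses for logistic regression and Gaussian targets, they choose $S$ after the drift constants, so that it may depend on $(\varepsilon,L)$. Theorem 2 allows this as stated. We show that Theorem 1 allows it too, with $T$ independent of $S$, provided that
$$
\liminf_{|q|\to\infty}|\nabla U(q)|>0 .
$$
This condition holds for every strongly convex potential, and so in both examples.

Let $B_0$ be an open ball outside which $|\nabla U|$ is bounded away from zero. Let $T$ be the smaller of $(2\beta)^{-1/2}$ and the threshold that Proposition 1 gives for $\delta$ and $B_0$. For $t\le T$, (2) shows that $s=F(q,0)-q$ lies within $t^2|\nabla U(q)|/4$ of $-t^2\nabla U(q)/2$. Hence
$$
U\{F(q,0)\}\le U(q)+s^\top\nabla U(q)+\frac\beta2|s|^2\le U(q)-\frac7{64}t^2|\nabla U(q)|^2 .
$$
As $U\ge0$, the gradient tends to zero along the iterates of $F(\cdot,0)$. From any starting point, these iterates therefore eventually remain in $B_0$.

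It follows that any pair $(x,y)$ is carried into $B_0\times B_0$ by finitely many accepted moves with zero momentum. By continuity, the same holds for all nearby pairs and all sufficiently small momenta. Since $a$ is continuous and positive, the probability of such a sequence of moves is bounded away from zero near $(x,y)$. For any bounded $S$, finitely many of these neighbourhoods cover the closure of $S\times S$. So the chain reaches $B_0\times B_0$ from $S\times S$ within a fixed number of steps, with probability bounded away from zero.

Proposition 1 for $B_0$ and the strong Markov property now give the conclusion of Proposition 1 for $S$, with the same $T$. The proof of Theorem 1 then applies unchanged.
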